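# Clustering with Noisy Comparisons on an Arbitrary Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$ vertices of a graph are partitioned into hidden clusters, and every edge carries one noisy answer to the question of whether its endpoints lie in the same cluster. We study exact recovery when the graph, the number of clusters and their sizes are all arbitrary. At constant noise, polylogarithmic edge connectivity of the clusters suffices for exhaustive search. Our main result is a polynomial time algorithm governed by a square root law. It recovers every cluster in which each cut has, up to polylogarithmic factors, more edges than the square root of the number of outside vertices adjacent to its less exposed side. Nothing is assumed about the other clusters, and with high probability no two clusters are ever merged. In particular, every cluster of edge connectivity at least $\sqrt n\,\mathrm{polylog}\,n$ is recovered, on every graph. Under the planted clique conjecture the exponent $1/2$ cannot be lowered, even if each vertex has at most one neighbor outside its cluster. The previous guarantee for many clusters on general graphs gave approximate recovery, under expansion and regularity assumptions.

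## 1. Introduction

A clustering is often learned from pairwise information: a person or a classifier tells us whether two items belong together, and is sometimes wrong. This problem is well understood when all pairs are compared, when the pairs are sampled uniformly, and when the learner selects them. In many applications none of these holds. The pairs compared in entity resolution come from a blocking heuristic, and the pairs labeled in a signed network are those that happen to interact. The compared pairs then form a graph that is irregular, has bottlenecks, and may depend on the clusters themselves. Which clusters can be recovered in polynomial time on such a graph?

**Correlation Clustering.** On the complete graph with constant noise, Bansal, Blum and Chawla [3] recover clusters of size about $\sqrt{n\log n}$. Mathieu and Schudy [16] recover the whole clustering when all clusters have size $\Omega(\sqrt n)$. Mazumdar and Saha [17] show that logarithmic size suffices for exhaustive search, and relate the remaining gap to the planted clique problem. Uniformly sampled pairs are treated in [7], and approximation algorithms for randomly thinned instances in [19].

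The closest work to ours is that of Makarychev, Makarychev and Vijayaraghavan [15], who allow a general graph. They approximate the optimal number of disagreements, even when an adversary chooses the corrupted labels. They also recover the planted clustering up to a small classification error. That result assumes spectral expansion inside the clusters, together with regularity and density conditions on the graph. We obtain exact recovery, for independent noise, with none of these assumptions.

**Stochastic Block Model.** The block model with edge probabilities $p>q$ is the special case in which all pairs are compared. Efficient algorithms find clusters of size about $\sqrt{np}/(p-q)$, up to logarithmic factors. This remains possible when smaller clusters are present [2, 18, 21]. Our theorem extends this guarantee to arbitrary graphs. On the complete graph itself, the earlier logarithmic factors are better than ours.

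**Two Clusters and Pairwise Differences.** More is known about general graphs when there are two labels, or when an edge measures the difference of two labels [1, 4, 8, 9, 11, 12]. In those models every noiseless answer determines one endpoint from the other, so the graph that carries the signal is known. With many clusters, a negative answer says almost nothing. The useful edges form an unknown subgraph, possibly a vanishing fraction of the whole, and most positive answers may be false. Heidari, Ilyas and Rekatsinas [13] treat several labels on graphs of bounded treewidth, with additional observations at the vertices.

**Contributions.** We consider the following problem.

**Problem (Graph-Cluster).** A simple graph $G=(V,E)$ on $n\ge2$ vertices and a partition of $V$ into clusters are fixed arbitrarily. An edge is *internal* if its endpoints lie in the same cluster, and *external* otherwise. Each edge $f$ has an independent answer $Y_f\in\{0,1\}$, with mean $p$ if $f$ is internal and mean $q<p$ otherwise. Given $G$, $p$, $q$ and the answers, find the clusters. Their number is unknown.

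We measure the noise by $\sigma=\sqrt p/(p-q)\ge1$. Write $e(S,T)$ for the number of edges between disjoint sets $S$ and $T$. The *exposure* of a subset $S$ of a cluster $C$ is
$$\mathrm{ex}(S)=\sum_{v\notin C}\min\{e(\{v\},S),\sigma^2\}.$$
It is at most the number of edges from $S$ to other clusters. At constant noise it is within a constant factor of the number of vertices outside $C$ adjacent to $S$. We call $C$ **$\kappa$-solid** if
$$e(S,C\setminus S)\ \ge\ \kappa^2+\kappa\sqrt{\min\{\mathrm{ex}(S),\mathrm{ex}(C\setminus S)\}}\qquad\text{for all }\emptyset\ne S\subsetneq C. \tag{1}$$

- *Lower Bound (Section 2).* Under the planted clique conjecture, the square root in (1) cannot be replaced by a smaller power for polynomial time algorithms (Theorem 1).

- *Information-Theoretic Algorithm (Section 3.1).* With unlimited time, the second term of (1) is unnecessary. It suffices that all clusters have edge connectivity $\sigma^2\,\mathrm{polylog}\,n$ (Theorem 2).

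- *Computationally Efficient Algorithm (Section 3.2).* For $\kappa=\sigma\,\mathrm{polylog}\,n$, every $\kappa$-solid cluster is recovered exactly in polynomial time (Theorem 3). The other clusters may be split, but they are not mixed.

To our knowledge, Theorem 3 is the first efficient exact recovery guarantee for an unrestricted number of clusters on arbitrary graphs. Its power of $\log n$ is large, and we have not optimized it. Condition (1) has the best possible exponent, but it is not necessary on every individual instance.

## 2. Lower bound for polynomial time algorithms

**Conjecture (Planted Clique).** For every fixed $0<\delta<1/2$, no randomized polynomial time algorithm finds, with probability at least $1/2$ for all large $N$, a clique of size $\lceil N^{1/2-\delta}\rceil$ planted uniformly in $G(N,1/2)$.

**Theorem 1.** *Fix $0<\epsilon<1/2$, $p=2/3$ and $q=1/3$. Under the conjecture, no randomized polynomial time algorithm solves Graph-Cluster with probability at least $1/2$ on all instances in which every cluster $C$ satisfies*
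$$e(S,C\setminus S)\ge n^{\epsilon/5}\big(1+\min\{\mathrm{ex}(S),\mathrm{ex}(C\setminus S)\}\big)^{1/2-\epsilon}\qquad\text{for all }\emptyset\neq S\subsetneq C. \tag{2}$$
*This holds even if $G$ is regular of degree $\Theta(\sqrt n)$ and every vertex has at most one external edge.*

The last sentence explains why (1) involves all cuts. An instance can be hard although nearly all edges at every vertex are internal.

*Proof.* Let $\Gamma$ be a graph on $[N]$ with a planted clique $I$ of size $t=\lceil N^{1/2-\epsilon/2}\rceil$, where $N$ is large.

**Step 1: The graph and the clusters.** The vertices of $G$ are the ordered pairs $(i,j)$ with $i\ne j$, so $n=N(N-1)$. For each $i$, the *block* $\{(i,j):j\ne i\}$ is a clique. In addition, $(i,j)$ is joined to $(j,i)$. The blocks indexed by $I$ together form one cluster, and every other block is a cluster by itself. The graph is $(N-1)$-regular, and each vertex has at most one external edge.

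**Step 2: The answers.** Inside the blocks, draw independent answers with mean $2/3$. For the other edges we use the thinning of [17]. The edge between $(i,j)$ and $(j,i)$ receives an independent answer with mean $2/3$ if $ij\in\Gamma$, and the answer $0$ otherwise. Given $I$, all answers are independent, with mean $2/3$ on internal edges and $1/3$ on external edges. Recovering the clusters reveals $I$.

**Step 3: The cuts.** Suppose $S$ splits a block. Then $e(S,C\setminus S)\ge N-2$, while $1+\mathrm{ex}(S)\le tN\le N^{3/2}$. The right side of (2) is at most $N^{1/5}N^{3/4}\le N-2$.

Otherwise $C$ is the large cluster, and by symmetry we may take $S$ to be a union of $a\le t/2$ blocks. Then $1+\mathrm{ex}(S)\le aN$, and
$$e(S,C\setminus S)=a(t-a)\ge \tfrac12N^{\epsilon/2}(aN)^{1/2-\epsilon}\ge n^{\epsilon/5}(aN)^{1/2-\epsilon}.$$
So (2) holds in both cases. ∎

## 3. Algorithms

Let $L=\lceil C_0\ln n\rceil$, where $C_0$ is a sufficiently large absolute constant. We use without comment that $L$ exceeds any other absolute constant that appears. "With high probability" means with failure probability at most $n^{O(1)}e^{-L/2}$, conditionally on the earlier steps of the algorithm. Each algorithm relies on $(nL)^{O(1)}$ such events, so all of them hold with probability at least $1-n^{-10}$.

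Both algorithms maintain a partition of $V$ into *parts*, starting from singletons. Let $H$ be the multigraph obtained by contracting the parts and deleting loops. We call its vertices *nodes*. Parts are merged only along edges that have been *certified*. We will show that all certified edges are internal, so each node belongs to one cluster.

Let $a_f$ be the indicator that $f$ is internal. Matrix norms are spectral norms. We need three tools. The first is the matrix Bernstein inequality [20], which includes the scalar and vector cases.

**Lemma 1.** *Let $X_i$ be independent centered random matrices with at most $n$ rows and $n$ columns. Suppose $\|X_i\|\le b$, and that both $\|\sum\mathbb E X_iX_i^T\|$ and $\|\sum\mathbb E X_i^TX_i\|$ are at most $v$. Then for every $\ell>0$, we have $\|\sum X_i\|\le\sqrt{v\ell}+b\ell$ except with probability $2ne^{-\ell/2}$.*

We take $\ell=L$ unless stated otherwise.

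An edge has only one answer, but our algorithms have many adaptive stages. The second tool splits an answer into weaker independent ones. It is a form of the cloning used in average-case reductions [6].

**Lemma 2.** *Let $M\ge1$ be an integer and $s=4M\sigma$. From the answers one can generate, in time polynomial in $n$ and $M$, mutually independent variables $Z_f^{(j)}$, for $f\in E$ and $j\le M$, such that*
$$\mathbb E Z_f^{(j)}=a_f,\qquad \operatorname{Var}Z_f^{(j)}\le s^2,\qquad |Z_f^{(j)}-a_f|\le s^2 .$$

*Proof.* Put $q'=p/2$ and $p'=q'+(p-q)/(4M)\le p$. Let $\mu_1$ and $\mu_0$ be the laws of $M$ independent bits with means $p'$ and $q'$, respectively. By Bernoulli's inequality, pointwise,
$$\frac{\mu_0}{\mu_1}\ge\Big(\frac{q'}{p'}\Big)^M\ge1-\frac{p-q}{2p}\ge\frac qp,\qquad 
\frac{\mu_1}{\mu_0}\ge\Big(\frac{1-p'}{1-q'}\Big)^M\ge1-\frac{p-q}2\ge\frac{1-p}{1-q}.$$
Hence
$$\nu_1=\frac{(1-q)\mu_1-(1-p)\mu_0}{p-q},\qquad \nu_0=\frac{p\mu_0-q\mu_1}{p-q}$$
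are probability distributions. They are exchangeable, so they can be sampled by first drawing the number of ones.

For each $f$, draw $M$ bits from $\nu_{Y_f}$. Since $p\nu_1+(1-p)\nu_0=\mu_1$ and $q\nu_1+(1-q)\nu_0=\mu_0$, these bits have law $\mu_{a_f}$. Subtract $q'$ from each bit and divide by $p'-q'$. The result has mean $a_f$, variance at most $p/(p'-q')^2=s^2$, and deviation at most $4M/(p-q)\le s^2$. ∎

We call $(Z^{(j)}_f)_{f\in E}$ a *copy*, and call it *fresh* if it has not yet been examined. If weights $c_f\in[0,c]$ are chosen before a fresh copy $Z$ is examined, then with high probability
$$\Big|\sum_f c_f(Z_f-a_f)\Big|\le s\sqrt{L\sum_fc_f^2}+s^2Lc. \tag{3}$$

The third tool turns a dense set of mostly internal edges into a set with no external edge. It takes a weighted vote along random walks.

**Procedure Certify$(F)$.** The input is a set $F$ of edges of $H$. Let $d_F$ denote degrees in $F$, and let $\Pi$ be the transition matrix of the simple random walk on $F$.

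1. For each node $u$ touched by $F$, let $c^u_f$ be the expected number of traversals of $f$ in the first $L$ steps of the walk from $u$.
2. Take a fresh copy $Z$. Call $u$ *trusted* if $d_F(u)\ge s^2L^4$ and $\sum_fc_f^u(1-Z_f)\le1/6$.
3. Certify an edge of $F$ if both endpoints are trusted and, for some ordering $(u,v)$ of them and some $1\le t\le L$, the distributions $\Pi^t(u,\cdot)$ and $\Pi^{t-1}(v,\cdot)$ are at total variation distance less than $1/2$.

**Lemma 3.** *For any $F$, the following hold with high probability.*

*(a) Every certified edge is internal.*

*(b) Suppose $F$ has at most $|F|/L^2$ external edges and touches at most $|F|/(s^2L^5)$ nodes. Then at least $|F|/2$ edges are certified.*

*Proof.* Let $r(u)=\sum_fc^u_f(1-a_f)$. This bounds the probability that the walk from $u$ leaves its cluster within $L$ steps.

Reversibility gives $\Pi^t(u,x)/d_F(x)\le1/d_F(u)$, so $c^u_f\le2L/d_F(u)$. Also $\sum_f c^u_f=L$. If $d_F(u)\ge s^2L^4$, then by (3) the statistic in Step 2 is within $\sqrt{2/L}+2/L^2\le1/12$ of $r(u)$. Thus every trusted node has $r(u)\le1/4$, and every node with $d_F(u)\ge s^2L^4$ and $r(u)\le1/12$ is trusted.

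(a) Let $u$ and $v$ be trusted nodes in different clusters. The two distributions in Step 3 give the cluster of $u$ mass at least $3/4$ and at most $1/4$, respectively. So the test fails.

(b) Let $X_0,X_1,\dots$ be the stationary walk, whose first edge is uniform in $F$. The hypotheses give
$$\Pr\big(d_F(X_0)<s^2L^4\big)\le 1/L,\qquad \mathbb E\,r(X_0)\le1/L.$$
So each of $X_0$ and $X_1$ is untrusted with probability at most $13/L$.

For Step 3 we use the standard entropy argument for random walks (see [5]). Let $h_t$ be the conditional entropy of $X_t$ given $X_0$. Then $h_0=0$ and $h_L\le\ln n$. By stationarity and the Markov property,
$$h_t-h_{t-1}=I(X_1;X_t\mid X_0)=\mathbb E\,\mathrm{KL}\big(\Pi^{t-1}(X_1,\cdot)\,\big\|\,\Pi^t(X_0,\cdot)\big).$$
For some $t\le L$ this is at most $1/C_0$. By the inequalities of Pinsker and Markov, the distance at this $t$ is at least $1/2$ with probability at most $2/C_0$. The fraction of uncertified edges is therefore at most $26/L+2/C_0\le1/2$. ∎

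### 3.1. Information-Theoretic Algorithm

**Theorem 2.** *Suppose every cluster with at least two vertices induces a subgraph of edge connectivity at least $\sigma^2L^9$. Then Algorithm 1 returns the clustering with probability at least $1-n^{-10}$.*

The algorithm searches exhaustively for a large subgraph with favorable answers, as in [17]. Here that subgraph is only approximately correct, so we pass it to Certify.

**Algorithm 1.** Apply Lemma 2 with $M=2L$, and repeat the following $L$ times.

*Phase 1: Search.* Take a fresh copy $Z$. For a family of disjoint sets of nodes of $H$, let $N$ be their total size, and let $F$ consist of the edges lying inside one of the sets. Call a nonempty family *admissible* if
$$|F|\ge s^2L^6N\qquad\text{and}\qquad\sum_{f\in F}(1-Z_f)\le |F|/(2L^2).$$
Choose an admissible family with the largest $|F|$. If there is none, let $F=\emptyset$.

*Phase 2: Merge.* Run Certify$(F)$ and merge along the certified edges.

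**Analysis.** There are at most $n^{2N}$ families of total size $N$. Apply Lemma 1 with $\ell=NL$ and take a union bound. With high probability, every family with $|F|\ge s^2L^6N$ satisfies
$$\Big|\sum_{f\in F}(Z_f-a_f)\Big|\le s\sqrt{NL|F|}+s^2NL\le |F|/(2L^2).$$
Every admissible family therefore meets the hypotheses of Lemma 3(b).

Suppose $H$ has $m>0$ internal edges. Consider the family formed by the clusters that are still split. Each of its $N$ nodes has at least $\sigma^2L^9$ internal edges, so $m\ge\sigma^2L^9N/2\ge s^2L^6N$. This family is admissible. Hence the chosen set has $|F|\ge m$, and at least $m/2$ internal edges are contracted.

After $L$ repetitions, $H$ has no internal edge. Since the clusters induce connected subgraphs, they coincide with the parts. This proves Theorem 2. ∎

The instances in Theorem 1 have edge connectivity at least $n^{\epsilon/5}$ in every cluster. So Theorem 2 applies to them for large $n$, and their difficulty is purely computational.

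### 3.2. Computationally Efficient Algorithm

**Theorem 3.** *Let $\kappa=\sigma L^{98}$. Algorithm 2 runs in polynomial time. For every graph and every clustering, with probability at least $1-n^{-10}$ its output partition has the following properties.*

*(a) Every part is contained in a cluster.*

*(b) Every $\kappa$-solid cluster is a part.*

*(c) Each internal edge between different parts can be assigned to one of its endpoints so that every vertex $v$ receives at most $\kappa\sqrt{\deg_G(v)}$ edges.*

**Corollary.** *Whatever the other clusters are, a cluster $C$ is recovered exactly in each of the following cases.*

1. *$G[C]$ has edge connectivity at least $\kappa^2+\kappa\sigma\sqrt n$.*
2. *$G$ has maximum degree at most $\Delta$, where $\Delta\ge1$, and $e(S,C\setminus S)\ge2\kappa\sqrt{\Delta|S|}$ for all $S\subset C$ with $|S|\le|C|/2$.*
3. *$G$ is complete and $|C|\ge4\kappa\sqrt n$.*

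*Proof.* The first case follows from $\mathrm{ex}(S)\le\sigma^2n$. In the second, $\mathrm{ex}(S)\le\Delta|S|$, and if $|C|\ge2$ the hypothesis for a singleton forces $\Delta\ge4\kappa^2$. So each term of (1) is at most $\kappa\sqrt{\Delta|S|}$. The third case follows from the second with $\Delta=n$. ∎

The second case asks only for the isoperimetry of a two-dimensional grid, so the spectral gap of the cluster may be polynomially small.

The algorithm uses the fact that the number of internal edges at a node of degree $D$ can be estimated to within about $s\sqrt D$. Nodes whose internal degree is not much larger than this are set aside. Among the others, a spectral procedure finds input for Certify. After contraction, condition (1) lets us repeat the argument on the new nodes.

From now on,
$$M=L^8,\qquad s=4\sigma L^8,\qquad K=L^{80},\qquad \phi=L^{-13}.$$

#### Finding mostly internal edges

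An *instance* is a bipartite subgraph of $H$, with *rows* $R$ and *columns* $Q$, together with numbers $D_1\ge D_2>0$ and $\lambda_1,\lambda_2$ such that:

- rows have degree at most $D_1$ and internal degree at most $\lambda_1$;
- columns have degree at most $D_2$ and internal degree at most $\lambda_2$;
- $Ks\sqrt{D_i}\le\lambda_i\le6D_i$ for $i=1,2$.

Let $m$ be its number of internal edges. The instance is *full* if $m\ge1$ and
$$\lambda_1|R|\le L^5m,\qquad\lambda_2|Q|\le L^5m. \tag{4}$$

Let $A$ be the $R\times Q$ matrix that counts internal edges, and put $\rho=\lambda_1\lambda_2$. When $D_1\gg D_2$, the noise in an estimate of $A$ can have larger norm than $A$ itself. We therefore estimate $AA^T$ by a product of two independent estimates, a device used for unbalanced block models in [10].

**Procedure Extract.**

1. *Estimate.* Form $\hat A_1$ and $\hat A_2$ from two fresh copies, by summing each copy over parallel edges. By convex programming, find a symmetric, entrywise nonnegative matrix $\tilde B$ with row sums at most $\rho$ and $\|\tilde B-\hat A_1\hat A_2^T\|\le2\phi^6\rho$. If none is found, return $\emptyset$.

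2. *Group the rows.* We use recursive spectral partitioning [14], starting from the single group $R$. Suppose a group $W$ has at least two rows, and the Laplacian of the weighted graph $\tilde B[W]$ has second eigenvalue $\gamma<\phi^2\rho/2$. By Cheeger's inequality, a sweep cut gives a nonempty $S\subset W$ with $|S|\le|W|/2$ and $\tilde B(S,W\setminus S)\le\sqrt{2\rho\gamma}\,|S|\le\phi\rho|S|$. Split $W$ along this cut. Continue until there is no such group.

3. *Assign the columns.* With a fresh copy, estimate the number of internal edges from each column to each group. Assign the column to a group with the largest estimate, provided that estimate is at least $2\phi\lambda_2$. Let $F_0$ consist of all edges between an assigned column and its group.

4. *Trim.* For $j=0,\dots,L-1$, obtain $F_{j+1}$ from $F_j$ by deleting all edges at rows of $F_j$-degree above $|F_j|/(\phi|R|)$ and at columns of $F_j$-degree above $|F_j|/(\phi|Q|)$. Return $F=F_L$.

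**Lemma 4.** *On a full instance, with high probability, Extract returns a set $F$ with $|F|\ge m/2$ that satisfies the hypotheses of Lemma 3(b).*

*Proof.* For each group, fix a cluster containing the largest number of its rows. Call a row or an assigned column *stray* if it does not belong to the cluster fixed for its group. The next three claims hold with high probability, and are proved in Appendix A.

**Claim 1.** $\|\hat A_1\hat A_2^T-AA^T\|\le\phi^6\rho$.

**Claim 2.** At most $12\phi^4|R|$ rows are stray. The entries of $AA^T$ indexed by two rows in different groups sum to at most $\phi L\rho|R|$.

**Claim 3.** At most $\phi^2|Q|$ columns are stray, and $F_0$ contains at least $(1-2/L)m$ internal edges.

These claims do not yet make $F_0$ mostly internal, since a few stray nodes of high degree could supply most of its edges. Trimming removes this possibility.

Let $y_j$ be the number of external edges in $F_j$. Each of them touches a stray node, and at most a $\phi^2$ fraction of either side is stray. The degree limits in Step 4 give
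$$y_{j+1}\le2\phi|F_j|\le2\phi(m+y_j).$$
Hence $y_L\le4\phi m+(2\phi)^Ln^2\le5\phi m$.

Each trimming step clears at most $\phi|R|$ rows and $\phi|Q|$ columns. By (4) it deletes at most $2\phi L^5m$ internal edges. All $L$ steps together delete at most $m/L$ of them. Thus $|F|\ge m/2$, and $y_L\le10\phi|F|\le|F|/L^2$.

Finally, $\lambda_i\ge Ks\sqrt{D_i}\ge Ks\sqrt{\lambda_i/6}$ implies
$$\lambda_i\ge K^2s^2/6,\qquad D_i\ge K^2s^2/36. \tag{5}$$
By (4) and (5), $|R|+|Q|\le12L^5m/(K^2s^2)\le|F|/(s^2L^5)$. ∎

#### The algorithm

**Algorithm 2.** Generate $M$ copies. Run $L$ *epochs*, each consisting of the following phases, and output the final parts.

*Phase 1: Vote on large bundles.* A *bundle* is the set of all edges between two nodes of $H$. It is *large* if it has at least $s^2L^2$ edges. Take a fresh copy, and certify each large bundle on which its average exceeds $1/2$. This is the majority vote of [17], applied to two parts.

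Remove all large bundles to obtain the *working graph*. For the rest of the epoch, $\deg(v)$ denotes the degree of $v$ at this moment, and $\tau(v)=Ks\sqrt{\deg(v)}$. Discard from the working graph every node with $\deg(v)<K^2s^2$.

*Phase 2: Discard and certify.* Perform $L^6$ rounds of the following steps.

1. With a fresh copy, compute an estimate $\hat d(v)$ of the internal degree of each node in the working graph. Discard all nodes with $\hat d(v)<2\tau(v)$.
2. Give each surviving node the *type* $(D(v),\lambda(v))$, where $D(v)$ and $\lambda(v)$ are the least powers of two that are at least $\deg(v)$ and $2\hat d(v)$, respectively.
3. Number the nodes in binary. For each ordered pair of types and each bit position, take the working edges between nodes of the first type with bit $0$ and nodes of the second type with bit $1$. Let the side with larger $D$ be the rows. Run Extract on this bipartite graph, and run Certify on the result. All these graphs share the same four fresh copies.
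4. Remove the certified edges from the working graph.

*Phase 3: Merge.* Merge along all edges certified in this epoch. Discarding affects only the working graph, so the next epoch starts from the whole contracted graph.

**Analysis.** The algorithm uses $L(1+5L^6)\le M$ copies and runs in polynomial time. The next lemma describes one epoch.

**Lemma 5.** *Suppose the high probability events of an epoch hold. Then only internal edges are certified, and every internal edge in a large bundle is certified. Each remaining internal edge of $H$ can be charged to an endpoint so that every node $v$ is charged at most $3\tau(v)$ edges.*

*Proof.* By (3), the average on a large bundle is within $L^{-1/2}+L^{-1}<1/2$ of its mean. Together with Lemma 3(a), this proves the first assertion.

When a node is discarded, charge it for the internal working edges removed with it. A node discarded in Phase 1 has $\deg(v)\le\tau(v)$.

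In a round of Phase 2, let $d(v)$ be the internal degree of $v$ in the working graph at the start of the round. By (3),
$$|\hat d(v)-d(v)|\le2s\sqrt{L\deg(v)}\le\tau(v)/2.$$
So a discarded node has $d(v)\le3\tau(v)$. A surviving node has $\frac34\hat d(v)\le d(v)\le\frac54\hat d(v)$, and therefore
$$d(v)\le\lambda(v)\le6d(v)\le6D(v),\qquad\lambda(v)\ge4\tau(v)\ge Ks\sqrt{D(v)}.$$
Thus every bipartite graph in Step 3 is an instance.

It remains to show that no internal edge stays in the working graph. Suppose it has $m_0>0$ of them at the start of a round. We claim that the round removes at least $m_0/L^5$.

This is clear if Step 1 removes at least half. Otherwise, note that $D(v)$, $\lambda(v)$ and the bit position each take at most $L/10$ values. So there are at most $(L/10)^5$ instances, and they cover all surviving edges. One of them has $m\ge12m_0/L^5$ internal edges. For this instance,
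$$\lambda_1|R|+\lambda_2|Q|\le6\sum_vd(v)=12m_0\le L^5m,$$
so it is full. By Lemmas 4 and 3(b), at least $m/4\ge m_0/L^5$ edges are certified. This proves the claim.

After $L^6$ rounds, at most $n^2e^{-L}<1$ internal edges remain in the working graph. ∎

*Proof of Theorem 3.* Part (a) follows from Lemma 5 by induction over the epochs. Part (c) follows from Lemma 5 applied to the first epoch, since $3Ks=12\sigma L^{88}\le\kappa$.

For (b), let $C$ be $\kappa$-solid. Suppose that at the start of an epoch it consists of parts $P_0,\dots,P_k$ with $k\ge1$, where $P_0$ has the largest exposure. Let $m_C$ be the number of edges between these parts, and let $g_i=e(P_i,C\setminus P_i)$.

Exposure is monotone under inclusion. So for $i\ge1$ we have $\mathrm{ex}(C\setminus P_i)\ge\mathrm{ex}(P_0)\ge\mathrm{ex}(P_i)$, and (1) gives
$$g_i\ge\kappa^2,\qquad g_i\ge\kappa\sqrt{\mathrm{ex}(P_i)}. \tag{6}$$

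If a vertex $v\notin C$ has at least $s^2L^2=16\sigma^2L^{18}$ edges to $P_i$, they lie in a large bundle and do not count toward $\deg(P_i)$. Any other vertex $v\notin C$ contributes at most $16L^{18}\min\{e(\{v\},P_i),\sigma^2\}$. Hence
$$\deg(P_i)\le g_i+16L^{18}\,\mathrm{ex}(P_i).$$
By (6), $\sqrt{\deg(P_i)}\le5L^9g_i/\kappa$. So the charge to $P_i$ is at most
$$3\tau(P_i)\le12\sigma L^{88}\cdot5L^9g_i/\kappa=60g_i/L\le g_i/10.$$

An uncertified edge between two parts of $C$ is either charged to some $P_i$ with $i\ge1$, or joins such a part to $P_0$. In the second case its bundle is not large, so it has fewer than $s^2L^2\le g_i/10$ edges. The number of uncertified edges between parts of $C$ is therefore at most
$$\frac15\sum_{i\ge1}g_i\le\frac25m_C.$$

After $L$ epochs no edge joins two parts of $C$. By (1), $G[C]$ is connected, so $C$ is a single part. ∎

## Appendix A. Proofs of Claims 1–3

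Write $B=AA^T$. This matrix is symmetric and nonnegative, its row sums are at most $\rho$, and its entries vanish on pairs of rows from different clusters. By (5), $s^2L\le s\sqrt{LD_i}$ for $i=1,2$.

*Proof of Claim 1.* Let $\Xi_j=\hat A_j-A$. It is a sum, over the edges $f=uw$ of the instance, of independent terms $\xi_f\mathbf 1_u\mathbf 1_w^T$ with $\mathbb E\xi_f=0$, $\mathbb E\xi_f^2\le s^2$ and $|\xi_f|\le s^2$. Let $\omega(T)$ denote the largest Euclidean norm of a column of a matrix $T$. Lemma 1, applied to $\Xi_1$ and to each of its columns, gives
$$\|\Xi_1\|\le2s\sqrt{LD_1},\qquad\omega(\Xi_1)\le2s\sqrt{LD_2}.$$

Let $T$ be an $R\times Q$ matrix independent of $\Xi_j$, with columns $T_w$. Then $T\Xi_j^T=\sum_{f=uw}\xi_fT_w\mathbf 1_u^T$. Conditionally on $T$, each term has norm at most $s^2\omega(T)$. The two variance matrices have norms at most $s^2D_2\|T\|^2$ and $s^2D_1\omega(T)^2$. By Lemma 1,
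$$\|T\Xi_j^T\|\le2s\sqrt L\,\big(\sqrt{D_2}\,\|T\|+\sqrt{D_1}\,\omega(T)\big). \tag{7}$$

The bounds on the row and column sums of $A$ give $\|A\|\le\sqrt\rho$ and $\omega(A)\le\lambda_2$. Also $s\sqrt{D_1}\le\lambda_1/K$, and $D_2\le D_1$ gives $s\sqrt{D_2}\le\min\{\lambda_1,\lambda_2\}/K\le\sqrt\rho/K$. Taking $T=A$ in (7), we obtain $\|A\Xi_j^T\|\le4\sqrt L\rho/K$.

Taking $T=\Xi_1$ and $j=2$, we obtain
$$\|\Xi_1\Xi_2^T\|\le8Ls^2\sqrt{D_1D_2}\le8L\rho/K^2.$$
Since $\hat A_1\hat A_2^T-B=A\Xi_2^T+\Xi_1A^T+\Xi_1\Xi_2^T$, its norm is at most $L^2\rho/K=\phi^6\rho$. ∎

*Proof of Claim 2.* By Claim 1, $B$ is feasible in Step 1 of Extract, with slack in the norm constraint. So a matrix $\tilde B$ is found, and $\|\tilde B-B\|\le3\phi^6\rho$.

For a partition $\mathcal U$ of a set $U\subseteq R$ and a symmetric matrix $T$, write
$$\mathrm{cross}_{\mathcal U}(T)=\mathbf 1_U^TT\mathbf 1_U-\sum_{S\in\mathcal U}\mathbf 1_S^TT\mathbf 1_S .$$
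The norm bound gives, for all $U$ and $\mathcal U$ simultaneously,
$$|\mathrm{cross}_{\mathcal U}(\tilde B)-\mathrm{cross}_{\mathcal U}(B)|\le6\phi^6\rho|U|. \tag{8}$$

Let $W$ be a final group with at least two rows. Let $\mathcal U$ be its partition by clusters, with proportions $\pi_1\ge\pi_2\ge\cdots$. The stopping rule implies
$$\tilde B(S,W\setminus S)\ge\frac{\phi^2\rho}2\cdot\frac{|S|\,|W\setminus S|}{|W|}\qquad\text{for all }S\subseteq W.$$
Summing over $S\in\mathcal U$ gives
$$\mathrm{cross}_{\mathcal U}(\tilde B)\ge\frac{\phi^2\rho}{2}|W|\Big(1-\sum_i\pi_i^2\Big)\ge\frac{\phi^2\rho}2|W|(1-\pi_1).$$
Since $\mathrm{cross}_{\mathcal U}(B)=0$, (8) gives $1-\pi_1\le12\phi^4$. A group with one row has no stray row, so the first assertion follows.

Now let $\mathcal U$ be the partition of $R$ into groups. Each split cuts weight at most $\phi\rho$ per row on its smaller side, and a row is on the smaller side at most $\log_2n$ times. By (8),
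$$\mathrm{cross}_{\mathcal U}(B)\le2\phi\rho|R|\log_2n+6\phi^6\rho|R|\le\phi L\rho|R|.$$
This is the second assertion. ∎

*Proof of Claim 3.* Let $\alpha_w(W)$ be the number of internal edges from column $w$ to group $W$. Put $\alpha_w=\sum_W\alpha_w(W)$ and $x_w=\alpha_w-\max_W\alpha_w(W)$. By Claim 2,
$$\sum_wx_w^2\le\sum_w\alpha_wx_w\le\sum_w\Big(\alpha_w^2-\sum_W\alpha_w(W)^2\Big)\le\phi L\rho|R|.$$
The Cauchy–Schwarz inequality and (4) give
$$\sum_wx_w\le\sqrt{\phi L\cdot\lambda_1|R|\cdot\lambda_2|Q|}\le\sqrt{\phi L}\,L^5m=m/L.$$

By (3), every estimate in Step 3 of Extract has error at most $2s\sqrt{LD_2}\le\phi\lambda_2$. So $F_0$ misses at most $x_w+2\phi\lambda_2$ internal edges at an assigned column $w$, and at most $x_w+3\phi\lambda_2$ at an unassigned one. In total it misses at most $m/L+3\phi L^5m\le2m/L$.

An assigned column has at least $\phi\lambda_2$ internal edges into its group. If the column is stray, all these edges end at stray rows. By Claim 2, stray rows have at most $12\phi^4\lambda_1|R|$ internal edges in total. Using (4) and $m\le\lambda_2|Q|$, the number of stray columns is at most
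$$\frac{12\phi^4\lambda_1|R|}{\phi\lambda_2}\le12\phi^3L^5|Q|\le\phi^2|Q|.$$
This proves the claim. ∎
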